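\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Sparse quadratic systems with random integer matrices]{A Sharp Uniqueness Threshold for Sparse Quadratic Systems with Random Integer Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 94A12, 60B20; Secondary 11P70, 15A29}
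\keywords{Quadratic system, sparse signals, sample number, random sign matrices, Littlewood--Offord theory.}

\begin{abstract}
Wen, Hu and Huang showed that $d$ generic quadratic measurements determine all $s$-sparse signals of length $n$, where $d=2s$ in the real case and $d=4s-2$ in the complex case. This gives no guarantee for matrices whose entries have few bits. We find the number of measurements needed for uniqueness when the matrices are self-adjoint parts of random matrices whose real coordinates are independent sums of $h$ signs. As $s\to\infty$, uniformly in $n\ge 2s-1$ and $h\ge1$, this number is, with probability tending to one,
\[
\max\Big\{d,\ (2+o(1))\frac{s\log(n/s)}{\log(s\sqrt h)}\Big\}.
\]
In particular, exactly $2s$ random $\pm1$ matrices are necessary and sufficient for real signals when $2s-1\le n\le s^{2-\eps}$, and the exponent $2$ cannot be increased. For $4s-2$ measurements of complex signals the exponent is $3$. By comparison, $2s$ linear measurements over a fixed alphabet work only for $n=O(s)$. The sufficient condition with $h=1$ holds for every fixed nonconstant entry distribution, and after adding arbitrary deterministic matrices. The proof combines B\'ezout's theorem, inverse Littlewood--Offord theory and a sum--product inequality.
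\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
Let $\HH$ be $\R$ or $\C$. A quadratic system asks for a signal $x\in\HH^n$ given the data
\begin{equation}\label{eq:prob}
y_l=x^*A_lx,\qquad l=1,\dots,m,
\end{equation}
where the $A_l$ are known self-adjoint matrices. Matrices of rank one give phase retrieval. Matrices of higher rank occur in imaging with partially coherent light and in quantum tomography. We say that $A_1,\dots,A_m$ \emph{determine the $s$-sparse signals} if any two $s$-sparse vectors $x,z$ with the same data satisfy $xx^*=zz^*$, that is, differ by a unimodular factor.

Wen, Hu and Huang \cite{WHH} asked how many matrices this takes. They proved that
\[
d:=\begin{cases}2s,&\HH=\R,\\ 4s-2,&\HH=\C,\end{cases}
\]
generic matrices suffice. Their theorem covers every entry distribution with a density. It covers no finite alphabet, although a matrix that is stored in a computer, or set on a device with finitely many states, is drawn from one. The exceptional set is a union over exponentially many pairs of supports, and it could contain all matrices over a small alphabet.

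For linear measurements it does. Take a $2s\times n$ matrix over an alphabet of size $q$, with $n>q^2(2s-1)$. Some $2s$ of its columns agree in the first two rows, so they are dependent. A vector in their kernel splits as $x-z$, with $x,z$ being $s$-sparse and disjointly supported. Hence $2s$ linear measurements $a_l^\top x$ over a fixed alphabet determine the $s$-sparse signals only when $n=O(s)$. The same holds for the rank-one measurements $(a_l^\top x)^2$.

This leaves two questions. 1) Can matrices of unrestricted rank over a fixed alphabet attain the generic number $d$? 2) How does the sample number depend on the precision of the entries?

\subsection{Related work and contributions}
For generic matrices of rank one, the numbers $2s$ and $4s-2$ are due to Wang and Xu \cite{WX14} and to Ak\c{c}akaya and Tarokh \cite{AT}. Without sparsity, $2n-1$ and $4n-4$ generic matrices suffice \cite{WX19}. These results, like those of \cite{WHH}, come from dimension counts. The restricted isometry method (see, e.g., \cite{LWB}) extends to sub-Gaussian entries, including signs, but requires $Cs\log(en/s)$ measurements.

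The closest earlier work concerns linear measurements. Konyagin and Sudakov \cite{KS} studied how many columns a matrix with bounded integer entries can have when all its maximal minors are nonzero. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} found the threshold for random signs. In our notation, $\alpha s$ linear sign measurements, with $\alpha>2$ fixed, determine the real $s$-sparse signals up to $n=s^{1+\alpha/4+o(1)}$. For nonlinear equations, Kozma and Zeitouni \cite{KZ} showed that an overdetermined system of random sign polynomials has no solution with high probability. There the number of variables is fixed and the degree grows. Here the degree is two, the number of variables grows, and the failure probability must survive a union bound over supports without one spare equation.

We prove the following, with probability tending to one as $s\to\infty$ (as $n\to\infty$ in (iii)).
\begin{itemize}
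\item[(i)] For entries that are sums of $h$ random signs and for every $n\ge2s-1$, we determine the sample number (Theorem \ref{thm:main}). Below a sharp threshold in $n$ it equals $d$ exactly. Above the threshold we find it up to a factor $1+o(1)$. For $h=1$ the threshold is $n=s^{2+o(1)}$ over $\R$ and $n=s^{3+o(1)}$ over $\C$.
\item[(ii)] The upper bound for $h=1$ holds for i.i.d.\ entries with any fixed nonconstant law, added to any deterministic matrices. No moment assumption is needed. The bound also improves with precision for rounded Gaussian matrices (Theorem \ref{thm:upper}).
\item[(iii)] For any fixed nonconstant law, the generic numbers $2n-1$ and $4n-4$ suffice for signals without sparsity (Theorem \ref{thm:dense}).
\end{itemize}
These results concern uniqueness. We make no claim about efficient or stable recovery at these sample numbers.

Several tools are borrowed. B\'ezout's theorem is combined with anti-concentration in \cite{KZ}, and equations are exposed one at a time in \cite{Poonen,OS}. The comparison with a lazier random equation comes from Kahn, Koml\'os and Szemer\'edi \cite{KKS}. Tao and Vu \cite{TV07} showed that additive structure appears when this comparison fails. Our two inverse lemmas adapt arguments of Hal\'asz \cite{Halasz}, Nguyen and Vu \cite{NV}, and Tao \cite{Tao}. The sum--product lemma uses a dilation argument of the kind in \cite{BKT}. What is new is their use on varieties, which excludes all solutions except those with polynomially large concentration probability (Proposition \ref{prop:poor}).

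\subsection{Notation}
Put $\beta=\dim_\R\HH$ and $[n]=\{1,\dots,n\}$. The standard basis vectors are $e_i$. The \emph{real coordinates} of an element of $\HH$ are the element itself if $\beta=1$, and its real and imaginary parts if $\beta=2$. A \emph{sign} is a uniform random element of $\{\pm1\}$. For a set $P$ and an integer $j\ge0$, $jP$ is the $j$-fold sumset. The projective space of a complex vector space $L$ is $\PP(L)$. Logarithms are natural. The letters $C,c$ denote positive constants that depend only on parameters declared to be fixed, and $o(\cdot)$ refers to $s\to\infty$, uniformly in all other parameters. Our events are projections of Borel sets, so they are measurable in the completed probability space.

\subsection{Organization}
Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:key} states the two estimates behind them and explains the method. Sec.~\ref{sec:conclusion} lists open questions. The proofs are in Sec.~\ref{sec:proofs}.

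\section{Sample number for matrices with discrete entries}\label{sec:results}
\subsection{The model and terminology from anti-concentration}
Let $\xi$ be a real random variable. Let $G_1,G_2,\ldots\in\HH^{n\times n}$ be matrices in which all real coordinates of all entries are independent copies of $\xi$. We take
\begin{equation}\label{eq:model}
A_l=A_l^0+\tfrac12(G_l+G_l^*),
\end{equation}
where the $A^0_l$ are deterministic and self-adjoint. When $\HH=\R$ and $A_l^0=0$, the data are $y_l=x^\top G_lx$. This is the model of \cite{WHH}, with $\xi$ in place of a Gaussian variable. Let $m^*$ be the least $m$ for which $A_1,\dots,A_m$ determine the $s$-sparse signals.

We measure the precision of $\xi$ by comparison with a random walk. Let $\zeta_\nu(t)$ be independent continuous-time simple random walks on $\Z$, started at $0$, with jump rate one. For a finite family $\mathbf c=(c_\nu)$ of complex numbers, put
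\[
\rho_t(\mathbf c)=\Pr\Big(\sum_\nu\zeta_\nu(t)c_\nu=0\Big).
\]

\begin{definition}
The variable $\xi$ \emph{has spread} $\tau>0$ if its independent copies $\xi_\nu$ satisfy $\Pr(\sum_\nu\xi_\nu c_\nu=a)\le\rho_\tau(\mathbf c)$ for every finite family $\mathbf c$ and every $a\in\C$.
\end{definition}

\begin{lemma}\label{lem:spread}
\textup{(i)} A sum of $h$ independent signs has spread $h/4$.
\textup{(ii)} Every nonconstant real random variable has some positive spread.
\textup{(iii)} A standard Gaussian variable rounded to the nearest multiple of $1/H$ has spread $H^2/2$, once $H$ exceeds an absolute constant.
\end{lemma}

\subsection{Main results}
\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. Let $\xi$ be a sum of $h\ge1$ independent signs, let $A_l^0=0$, and let $n\ge2s-1$. Put
\[
\Lambda=\frac{2s\log(n/s)}{\log(s\sqrt h)}.
\]
With probability tending to one as $s\to\infty$, uniformly in $n$ and $h$,
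\[
\max\{d,(1-\eps)\Lambda\}\le m^*\le\max\{d,\lceil(1+\eps)\Lambda\rceil\}.
\]
In particular, with probability tending to one, $m^*=d$ if $n/s\le(s\sqrt h)^{\beta-\eps}$, and $m^*>d$ if $n/s\ge(s\sqrt h)^{\beta+\eps}$.
\end{theorem}

A typical entry has size $\sqrt h$. So over $\R$ the generic number $2s$ is attained by signs up to $n\approx s^2$, and by integers of size about $n/s^2$ beyond that. For fixed $\alpha\ge2$, $\alpha s$ real sign matrices work up to $n=s^{1+\alpha/2+o(1)}$. The exponent of $n/s$ is twice that of linear sign measurements.

The upper bound holds much more generally.

\begin{theorem}\label{thm:upper}
Fix $\eps\in(0,1)$ and $\tau_0>0$. There are $s_0,c>0$ with the following property. Let $n\ge s\ge s_0$, let $\xi$ have spread $\tau\ge\tau_0$, and let the $A_l^0$ be arbitrary. If
\[
m\ge\max\Big\{d,\ \frac{(2+\eps)s\log(n/s)}{\log(s\sqrt{1+\tau})}\Big\},
\]
then $A_1,\dots,A_m$ determine the $s$-sparse signals with probability at least $1-e^{-cs}$.
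\end{theorem}

By Lemma \ref{lem:spread}, for large $s$ any fixed nonconstant law attains $d$ when $n\le s^{\beta+1-\eps}$. Gaussian entries rounded to multiples of $1/H$, with $H$ as in that lemma, attain $d$ when $n/s\le(sH)^{\beta-\eps}$.

\begin{theorem}\label{thm:dense}
Fix a nonconstant $\xi$, and let the $A_l^0$ be arbitrary. Let $m=2n-1$ if $\HH=\R$ and $m=4n-4$ if $\HH=\C$. For large $n$, the matrices $A_1,\dots,A_m$ determine all signals in $\HH^n$ with probability at least $1-e^{-cn}$.
\end{theorem}

The method also gives a quadratic counterpart of the singularity problem for sign matrices.

\begin{corollary}\label{cor:res}
Let $G_1,\dots,G_n$ be $n\times n$ matrices of independent signs. The forms $x^\top G_lx$ have a common zero in $\C^n\setminus\{0\}$ with probability $(1+o(1))\,n^2(3/8)^n$ as $n\to\infty$.
\end{corollary}

\begin{remark}\label{rem:design}
Above the threshold, no choice of real sign matrices beats the random one by more than a factor $2+o(1)$. Indeed, let the $G_l$ have integer entries of modulus at most $H$. Let $x$ be uniform among the vectors in $\{0,\pm1\}^n$ with $s$ nonzero entries. Then $x^\top G_lx$ is an integer with second moment at most $3s^2H^2$, so its entropy is at most $\log(8sH)$. If the data determine $\supp x$, it follows that $m\ge s\log(n/s)/\log(8sH)$.
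\end{remark}

\section{Solutions on a fixed pair of supports}\label{sec:key}
In this section $\xi$ has spread $\tau\ge\tau_0$, where $\tau_0$ is fixed. Put $R=s\sqrt{1+\tau}$. Then
\begin{equation}\label{eq:R}
R\ge s,\qquad cR^a\le\tau s^a\le R^2\quad(a=1,2).
\end{equation}

\subsection{Reduction to random quadratic forms}
For $x,z\in\HH^n$ let $X=xx^*-zz^*$. Let $w_i\in\R^{2\beta}$ list the real coordinates of $(x_i,z_i)$, and put $w=(w_i)_{i\in[n]}$. Let $\mathbf c(w)=(c_\nu(w))$ list the $\beta n^2$ real coordinates of the entries of $X$. Each $c_\nu$ is a quadratic form in $w$, and
\[
f_l(w):=x^*A_lx-z^*A_lz=f_l^0(w)+\sum_\nu\xi_{l,\nu}c_\nu(w).
\]
Here $f^0_l$ is a deterministic quadratic form and the $\xi_{l,\nu}$ are independent copies of $\xi$.

Extend all these forms to $w_i\in\C^{2\beta}$ as polynomials. A \emph{solution} is a nonzero common zero of $f_1,\dots,f_m$. Let $N(w)$ be the number of nonzero $c_\nu(w)$, and put $\rho(w)=\rho_\tau(\mathbf c(w))$. Both are unchanged by scaling $w$, and
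\[
\Pr(f_l(w)=0)\le\rho(w).
\]
For $\beta=2$ we call $w$ \emph{admissible} if it is real. For $\beta=1$ every $w$ is admissible, and $X$ means $xx^\top-zz^\top$ with $x,z\in\C^n$.

Let $I,J\subset[n]$ with $|I|=s$ and $|J|\le s$. Let $L=L_{I,J}$ be the complex coordinate subspace on which $x_i=0$ for $i\notin I$ and $z_i=0$ for $i\notin J$. If $\beta=2$, we also set the coordinate $\im x_{\min I}$ to zero, and likewise $\im z_{\min J}$ if $J\neq\emptyset$. Thus $L=\bigoplus_iL_i$ with $L_i\subset\C^{2\beta}$, and $s\le\dim L\le d$. Any pair of signals supported on $I$ and $J$ lies in $L$ after each is multiplied by a unimodular factor.

\subsection{Two estimates}
Suppose that $N(w)$ has order at least $s^a$. The Littlewood--Offord inequality bounds the probability that this one point is a solution by roughly $R^{-am/2}$. Our key estimate says that nearly the same bound holds for all such points together, as soon as the system is overdetermined.

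\begin{proposition}\label{prop:key}
Fix $\eps,\delta\in(0,1)$ and $a\in\{1,2\}$. For large $s$ and every $m\ge\dim L$, the probability that $L$ contains an admissible solution with $N(w)\ge\delta s^a$ is at most $R^{-(a/2-\eps)m}$.
\end{proposition}

Points with $\rho(w)\ge R^{-K}$ can be counted, because most entries of $X$ then lie in a short generalized arithmetic progression. The difficulty lies in the other points. Their coordinates may be transcendental, or algebraic of large degree and height.

\begin{proposition}\label{prop:poor}
Fix $C_0\ge1$. There is a constant $K\ge1$ such that, for large $s$ and every $m\ge\dim L$, the probability that $L$ contains a solution with $\rho(w)\le R^{-K}$ is at most $R^{-C_0s}$.
\end{proposition}

The idea is to find auxiliary random equations that $w$ satisfies much more often than it satisfies $f_l=0$. We first try a lazier version of $f_l$. If that gains little, then most entries of $X$ lie in a set whose sumsets grow slowly. These entries are inner products of the $w_i$. A sum--product inequality then forces the $w_i$ to satisfy many \emph{linear} relations, which serve as the auxiliary equations.

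\section{Conclusion}\label{sec:conclusion}
For large $s$, the sample numbers that \cite{WHH} obtained for generic matrices are attained by random matrices over a fixed alphabet in a polynomial range of dimensions. Theorem \ref{thm:main} identifies that range for signs, and gives the exchange rate between precision and measurements outside it. It locates the threshold only up to a factor $(s\sqrt h)^{o(1)}$, and we do not know whether $2s$ real sign matrices work up to $n=cs^2$. We also do not know whether designed sign matrices can gain the factor two left open by Remark \ref{rem:design}.

\section{Appendix: Proofs of main results}\label{sec:proofs}
\subsection{Auxiliary lemmas}
We use three classical results.
\begin{itemize}
\item \emph{B\'ezout's inequality} \cite[Chapter 8]{Fulton}. Suppose that a quadratic form does not vanish identically on an irreducible projective variety $W$. Its zero set in $W$ has components of dimension $\dim W-1$, with degrees summing to at most $2\deg W$. It is empty if $W$ is a point. Consequently, the components of a set cut out by $b$ quadrics have degrees summing to at most $2^b$.
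\item \emph{Erd\H os's inequality} \cite{Erdos}. A combination of $u$ independent signs with nonzero coefficients takes any given value with probability at most $\pi_u:=2^{-u}\binom{u}{\lfloor u/2\rfloor}$. Complex coefficients reduce to real ones by a generic projection.
\item \emph{Freiman's theorem} \cite[Chapter 5]{TVbook}. If $P\subset\C$ is finite and $|2P|\le C|P|$, then $P$ lies in a progression $\{g_0+\sum_{j=1}^{r_0}n_jg_j:n_j\in\Z,\ 0\le n_j<N_j\}$. Its rank $r_0$ is $O_C(1)$, and its volume $\prod_jN_j$ is $O_C(|P|)$.
\end{itemize}

\begin{lemma}\label{lem:bezout}
Let $f_1,\dots,f_m$ be independent random quadratic forms on a complex vector space, and let $0<\rho\le1$. Let $\Omega$ be a set of projective points with $\Pr(f_l(w)=0)\le\rho$ for all $w\in\Omega$ and all $l$. If $W$ is an irreducible projective variety of dimension $p\le m$, then
\[
\Pr(W\cap\Omega\text{ contains a solution})\le\deg W\cdot2^p\binom mp\rho^{m-p}.
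\]
\end{lemma}
\begin{proof}
We use induction on $m$. The claim is trivial if $p=m$ or $W\cap\Omega=\emptyset$. Otherwise $f_1$ vanishes on all of $W$ with probability at most $\rho$. When it does, apply the induction hypothesis to $W$. When it does not, apply it to each component of $W\cap\{f_1=0\}$. The total is at most
\[
\deg W\Big[\rho\cdot2^p\binom{m-1}p\rho^{m-1-p}+2\cdot2^{p-1}\binom{m-1}{p-1}\rho^{m-p}\Big],
\]
which is the stated bound.
\end{proof}

Fix a finite family $\mathbf c$ with $N$ nonzero members, and write $\rho_t=\rho_t(\mathbf c)$ and $Z_t=\sum_\nu\zeta_\nu(t)c_\nu$. The additive group $\Gamma$ generated by $\mathbf c$ is free abelian. Let $d\chi$ be the Haar probability measure on its character group, and put $\psi(\chi)=\sum_\nu(1-\re\chi(c_\nu))$. Then $\E\chi(Z_t)=e^{-t\psi(\chi)}$, so
\[
\Pr(Z_t=a)=\int\re\chi(a)\,e^{-t\psi}\,d\chi\le\int e^{-t\psi}\,d\chi=\rho_t\qquad(a\in\Gamma).
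\]
In particular $\rho_t$ is continuous and nonincreasing in $t$. If $c_\nu\ne0$, then $\chi(c_\nu)$ is uniform on the circle. H\"older's inequality and $e^{-v}\le1/(1+v)$ therefore give
\begin{equation}\label{eq:LO}
\rho_t\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+tN(1-\cos\theta)}=(1+2tN)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Write $\chi(c_\nu)=e^{i\theta_\nu}$. We use $|\cos\theta|\le1-\frac14(1-\cos2\theta)$, and the fact that $\rho_t$ is unchanged when every $c_\nu$ is doubled.

(i) Every point probability is at most $\int\prod_\nu|\cos\theta_\nu|^h\,d\chi\le\rho_{h/4}$.

(ii) Suppose that $\xi$ has two atoms, each of mass at least $p$. Its law is a mixture in which the uniform law on these atoms has weight $2p$. Condition on which copies use this component, and on the values of the others. After averaging, every point probability is at most $\int\prod_\nu(1-2p+2p|\cos\theta_\nu|)\,d\chi\le\rho_{p/2}$. If $\xi$ has at most one atom, its nonatomic part has some mass $p>0$. Every point probability is then at most $(1-p)^N\le e^{-pN}\le\rho_p$.

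(iii) Let $\phi$ be the characteristic function of the symmetric integer variable $H\xi$. Its second and fourth moments are asymptotic to $H^2$ and $3H^4$. So Taylor's formula gives $|\phi(\theta)|\le e^{-H^2\theta^2/4}$ for $|\theta|\le1/H$ and large $H$. For $1/H\le|\theta|\le\pi$, Poisson summation gives
\[
|\phi(\theta)|\le e^{-H^2\theta^2/2}+3e^{-H^2\pi^2/2}\le e^{-H^2\theta^2/4}.
\]
Hence $|\phi(\theta)|\le e^{-H^2(1-\cos\theta)/2}$ for all $\theta$, and Fourier inversion finishes the proof.
\end{proof}

Let $\lambda_t$ be the probability measure $\rho_t^{-1}e^{-t\psi}d\chi$. For $a\in\Gamma$ put
\[
\|a\|_t^2=\int|1-\chi(a)|^2\,d\lambda_t=2-\frac{2\Pr(Z_t=a)}{\rho_t},\qquad P_t(\eta)=\{a\in\Gamma:\|a\|_t\le\eta\}.
\]
The function $\|\cdot\|_t$ is even and subadditive. Each point of $P_t(1)$ is taken by $Z_t$ with probability at least $\rho_t/2$. Therefore
\begin{equation}\label{eq:balls}
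jP_t(\eta)\subset P_t(j\eta),\qquad|P_t(1)|\le2/\rho_t.
\end{equation}
For $0\le u<t$ we have $\int e^{(t-u)\psi}d\lambda_t=\rho_u/\rho_t$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_\nu\|c_\nu\|_t^2=2\int\psi\,d\lambda_t\le\frac2{t-u}\log\frac{\rho_u}{\rho_t}.
\end{equation}

\begin{lemma}\label{lem:slow}
Fix $C_2\ge1$ and put $t_0=\tau R^{-1/2}$. There is a constant $C_3$ such that the following holds for large $R$. If $\rho_{t_0}\le2R^{C_2}\rho_\tau$, then some finite symmetric set $P\subset\C$ contains $0$ and all but $C_3/t_0$ of the $c_\nu$, and satisfies
\[
|jP|\le2j^{C_3}/\rho_\tau\qquad\text{for all }j\ge1.
\]
\end{lemma}
\begin{proof}
Put $\alpha=4C_2+4$, and let $t$ maximize $t^\alpha\rho_t$ on $[t_0,\tau]$. Then $(\tau/t)^\alpha\le\rho_t/\rho_\tau\le2R^{C_2}$, so $t\ge R^{1/4}t_0$. Thus $\rho_{\kappa t}\le\kappa^{-\alpha}\rho_t$ for each fixed $\kappa\in(0,1)$ and large $R$. Taking $u=t/2$ in \eqref{eq:jensen} gives
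\[
\sum_\nu\|c_\nu\|_t^2=2\int\psi\,d\lambda_t\le4\alpha/t.
\]
So $P=P_t(1/5)$ contains all but $100\alpha/t$ of the $c_\nu$.

With $\kappa=1/(200\alpha)$ we have
\[
\E\|Z_{\kappa t}\|_t^2=2\int(1-e^{-\kappa t\psi})\,d\lambda_t\le4\alpha\kappa=1/50.
\]
Hence $\Pr(Z_{\kappa t}\in P)\ge1/2$, and $|P|\ge1/(2\rho_{\kappa t})\ge\kappa^\alpha/(2\rho_t)$. By \eqref{eq:balls}, $|5P|\le4\kappa^{-\alpha}|P|$.

We finish with Ruzsa's covering argument. Take a maximal $Y\subset4P$ for which the sets $y+P$ are disjoint. Then $|Y|\le4\kappa^{-\alpha}$ and $4P\subset Y+2P$. By induction, $2jP\subset(j-1)Y+2P$. So $|jP|\le j^{|Y|}|2P|\le2j^{|Y|}/\rho_\tau$.
\end{proof}

\begin{lemma}\label{lem:gap}
Fix $K\ge1$ and $\gamma>0$. Let $R$ be large, $0<\eta\le R^{-\gamma}$ and $\rho_\tau\ge R^{-K}$. Then some progression of rank $O(1)$ and volume $O(1+R^\gamma\eta/\rho_\tau)$ contains $0$ and all but $2K\log R/(\tau\eta^2)$ of the $c_\nu$.
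\end{lemma}
\begin{proof}
By \eqref{eq:jensen} with $u=0$, the set $P_\tau(\eta)$ misses at most the stated number of $c_\nu$. The sets $P_\tau(2^i\eta)$, $0\le i\le\gamma\log_2R$, have sizes between $1$ and $2R^K$. So there is $\eta'\in[\eta,R^\gamma\eta/2]$ for which $P=P_\tau(\eta')$ satisfies
\[
|2P|\le|P_\tau(2\eta')|\le2^{2K/\gamma}|P|.
\]
In a torsion-free group, $|jP|\ge j(|P|-1)$. Taking $j=\lfloor1/\eta'\rfloor$ and using \eqref{eq:balls} gives $|P|\le1+4\eta'/\rho_\tau$. Now apply Freiman's theorem.
\end{proof}

The next lemma is the sum--product inequality. The trivial bound would have exponent $r$.

\begin{lemma}\label{lem:sp}
Let $B$ be a nondegenerate symmetric bilinear form on $\C^r$. Let $U$ be a finite set spanning $\C^r$. Let $S\subset\C$ be a finite symmetric set containing $0$ and all $B(u,u')$ with $u,u'\in U$. Then $|U|\le|24S|^{r-1/2}$.
\end{lemma}
\begin{proof}
We may assume $|U|>|S|^{r-1}$. Choose a basis $u_1,\dots,u_r$ in $U$, and let $u^1,\dots,u^r$ be its dual basis for $B$. Put $E_i=\{a\in\C:au^i\in U-U\}$. Two points in one fibre of the map $u\mapsto(B(u,u_j))_{j\ne i}$ differ by a multiple of $u^i$. Hence $|E_i|\ge|U|/|S|^{r-1}>1$.

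Choose $i,j$ with $\kappa=B(u^i,u^j)\ne0$. Then $\kappa ab\in4S$ for all $a\in E_i$ and $b\in E_j$. Let $a_0$ have the largest modulus in $E_i-E_i$, and let $b_0$ have the smallest nonzero modulus in $E_j-E_j$. The map
\[
(a,b)\mapsto\kappa(ab_0+2a_0b)
\]
sends $E_i\times E_j$ into $24S$. It is injective, because $b\ne b'$ implies $|2a_0(b-b')|\ge2|a_0b_0|>|(a-a')b_0|$. Therefore $|U|^2\le|S|^{2r-2}|24S|\le|24S|^{2r-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poor}}
After discarding equations we may assume $m=\dim L\le4s$. We use Lemma \ref{lem:bezout} in an averaged form. Let $\Omega\subset\PP(L)$ be a set on which $\rho(w)\le\rho$. Let $Y$ be a random union of irreducible subvarieties of $\PP(L)$, possibly empty and independent of the $f_l$. Suppose that these subvarieties have codimension at least $b$ and degrees summing to at most $\Delta$. Suppose also that $\Pr(w\in Y)\ge\kappa$ for each $w\in\Omega$. Given the $f_l$, a solution in $\Omega$ lies in $Y$ with probability at least $\kappa$. Hence
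\begin{equation}\label{eq:cover}
\Pr(\Omega\text{ contains a solution})\le\kappa^{-1}\Delta\,2^{8s}\rho^{b+1}.
\end{equation}

Put $C_1=C_0+2$, $C_2=20C_1$, $k=\lceil s/20\rceil$ and $t_0=\tau R^{-1/2}$. The constant $K\ge80C_1$ is chosen in Case 3. We divide the points with $\rho(w)\le R^{-K}$ into $O(s\log R)$ classes, and show that each contains a solution with probability at most $2^{10s}R^{-C_1s}$. This suffices.

The points with $\rho(w)\le R^{-C_1s}$ form one class, to which \eqref{eq:cover} applies with $Y=\PP(L)$. We split the remaining points into dyadic ranges
\[
\rho/2<\rho(w)\le\rho,\qquad\text{where } R^{-C_1s}\le\rho\le R^{-K},
\]
and split each range into three classes.

Let $T$ be the larger of $I\cap J$ and $I\setminus J$, with $\min I$ and $\min J$ removed. Then $s/3\le|T|\le s$. All $L_i$ with $i\in T$ equal one space $\C^r$, where $r\le4$. For $i,j\in T$, the coefficient $c_\nu$ corresponding to $\re X_{ij}$ is $B(w_i,w_j)$, where $B$ is a diagonal form on $\C^r$ with diagonal entries $\pm1$.

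\medskip
\emph{Case 1: $\rho_{t_0}(\mathbf c(w))\ge R^{C_2}\rho$.}
Consider the random form $\tilde f=\sum_\nu\zeta_\nu(t_0)c_\nu$. We first show that
\begin{equation}\label{eq:nondeg}
\Pr(\tilde f\text{ vanishes on all of }W)\le\rho
\end{equation}
for every irreducible $W\subset\PP(L)$ of codimension less than $k$.

The function field of the cone over $W$ has a transcendence basis that consists of coordinates of $L$ and omits fewer than $k$ of them. So there is $T'\subset T$, with $|T'|\ge s/4$, such that the coordinates of the $w_i$, $i\in T'$, are algebraically independent on the cone. The functions $B(w_i,w_j)$, with $i<j$ in $T'$, are then linearly independent on it. Given the other coefficients of $\tilde f$, at most one choice of their coefficients makes $\tilde f$ vanish on $W$. By \eqref{eq:LO} with $N=1$, this has probability at most $(1+2t_0)^{-s^2/100}$.

By \eqref{eq:R}, $t_0s\ge cR^{1/2}$. Bernoulli's inequality therefore gives $(1+2t_0)^{s/(400C_1)}\ge R^{1/4}$ for large $s$. So the probability is at most $R^{-C_1s}$, which proves \eqref{eq:nondeg}.

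Now take independent copies $\tilde f_1,\dots,\tilde f_k$. Start with the family $\mathcal W_0=\{\PP(L)\}$. Let $\mathcal W_j$ consist of the components of $W\cap\{\tilde f_j=0\}$, for those $W\in\mathcal W_{j-1}$ on which $\tilde f_j$ does not vanish identically. The members of $\mathcal W_j$ have codimension $j$, and their degrees sum to at most $2^j$. If $w$ lies in a member of $\mathcal W_{j-1}$, then by \eqref{eq:nondeg} it lies in a member of $\mathcal W_j$ with conditional probability at least $R^{C_2}\rho-\rho\ge R^{C_2}\rho/2$.

Apply \eqref{eq:cover} with $Y=\bigcup\mathcal W_k$ and $\kappa=(R^{C_2}\rho/2)^k$. The resulting bound is at most $4^k2^{8s}R^{-C_2k}\le2^{10s}R^{-C_1s}$.

\medskip
\emph{Case 2: for some $T'\subset T$ of size $\lceil s/4\rceil$, the $w_i$ with $i\in T'$ do not span $\C^r$.}
For a given $T'$, this condition defines an irreducible determinantal variety of codimension $|T'|-r+1$ and degree $\binom{|T'|}{r-1}$ \cite[Lectures 12 and 19]{Harris}. Let $Y$ be the union of these varieties, so that $\Delta\le4^s$ and $\kappa=1$. Then \eqref{eq:cover} gives the bound $2^{10s}\rho^{s/4-2}\le2^{10s}R^{-C_1s}$.

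\medskip
\emph{Case 3: neither of the above.}
Now $\rho_{t_0}(\mathbf c(w))\le2R^{C_2}\rho(w)$. Lemma \ref{lem:slow} gives a set $P$ that contains all but $C_3/t_0=o(s)$ of the coefficients. Remove from $T$ both indices of each exceptional coefficient. This leaves a set $T'$ of size $\lceil s/4\rceil$ with $B(w_i,w_j)\in P$ for all $i,j\in T'$. The $w_i$, $i\in T'$, span $\C^r$. Put
\[
\ell=\lceil R^{30C_1}\rceil,\qquad U=\Big\{\sum_{i\in T'}v_iw_i:v\in\{0,\dots,\ell-1\}^{T'}\Big\}.
\]
The values of $B$ on $U\times U$ lie in the sumset $S=s^2\ell^2P$. By Lemma \ref{lem:slow}, $|24S|\le R^{C_4}/\rho$, where $C_4$ depends only on $C_1$ and $C_3$. Choose $K=\max\{80C_1,16C_4\}$, so that $R^{4C_4}\le\rho^{-1/4}$. Lemma \ref{lem:sp} gives
\[
|U|\le(R^{C_4}/\rho)^{r-1/2}\le\rho^{-(r-1/4)}.
\]

Fix $T'$, at the cost of a factor $2^s$ in the final bound. Let $v$ be the difference of two independent uniform points of $\{0,\dots,\ell-1\}^{T'}$. By Cauchy--Schwarz,
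\[
\Pr\Big(\sum_{i\in T'}v_iw_i=0\Big)\ge1/|U|\ge\rho^{r-1/4}.
\]
On the other hand, $v$ lies in a given subspace of dimension less than $k$ with probability at most
\[
\ell^{-(|T'|-k)}\le R^{-5C_1s}\le\rho^5\le\rho^{r-1/4}/2.
\]

Take $k$ independent copies of $v$. If they are linearly independent, let $Y$ be the linear subspace of $\PP(L)$ defined by the $k$ vector equations $\sum_iv_iw_i=0$. It has codimension $rk$. Otherwise let $Y$ be empty. By the last two displays, we may take $\kappa=(\rho^{r-1/4}/2)^k$ in \eqref{eq:cover}. After summing over $T'$, the bound is at most
\[
2^s2^k2^{8s}\rho^{k/4}\le2^{10s}R^{-Ks/80}\le2^{10s}R^{-C_1s}.
\]
This proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:key}}
Put $\rho_*=(\tau s^a)^{-1/2}\le CR^{-a/2}$. By \eqref{eq:LO}, the points in question have $\rho(w)\le\rho_*/\sqrt\delta$. If $m\ge8s/\eps$, Lemma \ref{lem:bezout} with $W=\PP(L)$ already gives the bound
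\[
4^m(CR^{-a/2})^{m-4s}\le R^{-(a/2-\eps)m}.
\]
So assume $s\le m\le8s/\eps$. Proposition \ref{prop:poor}, with $C_0=8/\eps$, shows that the points with $\rho(w)\le R^{-K}$ contribute at most $R^{-m}$. The others fall into $O(\log R)$ ranges $\rho/2<\rho(w)\le\rho$, with $R^{-K}\le\rho\le\rho_*/\sqrt\delta$. Fix one range. We cover its admissible points with $N(w)\ge\delta s^a$ by varieties of dimension $o(s)$.

\medskip
\emph{Step 1: most entries lie in a progression.}
Let $w$ be such a point. Put $\gamma=\eps/10$, and apply Lemma \ref{lem:gap} with $\eta=R^\gamma\rho_*$. We obtain a progression $Q\ni0$ of rank $r_0=O(1)$ and volume at most
\[
V:=R^{3\gamma}\rho_*/\rho,
\]
which contains all but $s^aR^{-\gamma}$ of the $c_\nu(w)$. Note that $1\le V\le R^{K+1}$.

Call a pair $(i,j)$ \emph{exceptional} if a coefficient belonging to $X_{ij}$ lies outside $Q$. Call $j$ \emph{bad} if $(i,j)$ is exceptional for more than $sR^{-\gamma/2}$ indices $i$, and \emph{good} otherwise. There are at most $s^{a-1}R^{-\gamma/2}$ bad indices. They meet at most $8s^aR^{-\gamma/2}<\delta s^a$ nonzero coefficients. So $X$ has a nonzero entry both of whose indices are good.

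\medskip
\emph{Step 2: at most two columns nearly determine $w$.}
Suppose first that the vectors $(x_j,z_j)\in\C^2$ with $j$ good span $\C^2$. Choose good $j_1,j_2$ that give a basis. Then the linear map
\[
(x_i,z_i)\mapsto(X_{ij_1},X_{ij_2})
\]
is invertible. Otherwise these vectors lie on one line. By Step 1 there is then a good $j_1$ with $X_{j_1j_1}\ne0$. In this case put $j_2=j_1$ and use the map
\[
(x_i,z_i)\mapsto(X_{ij_1},\ x_iz_{j_1}-z_ix_{j_1}).
\]
It is invertible, since its determinant is $-X_{j_1j_1}$. Its second component vanishes at $w$ for good $i$.

Let $T_0\subset I\cup J$ consist of $j_1$, $j_2$, the bad indices, and all $i$ for which $(i,j_1)$ or $(i,j_2)$ is exceptional. Then $|T_0|=o(s)$.

Let $i\in(I\cup J)\setminus T_0$. The chosen map gives $2\beta$ quadratic forms on $L$, once real and imaginary parts are separated in the case $\beta=2$. They are linear in $w_i$, with coefficients that depend only on $w_{j_1}$ and $w_{j_2}$. Their values at $w$ lie in $Q$. By invertibility, we can select $\dim L_i$ of them that are independent as linear functions on $L_i$, for the given $w_{j_1},w_{j_2}$.

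Let $F=(F_1,\dots,F_b)$ list all the selected forms, so that $b\le\dim L\le m$. On the Zariski open neighbourhood of $w$ where these independence conditions persist, the map
\begin{equation}\label{eq:chart}
w'\mapsto\big((w'_i)_{i\in T_0},\,F(w')\big)
\end{equation}
is injective.

\medskip
\emph{Step 3: counting.}
Writing each $F_j(w)$ as an element of $Q$ gives
\[
F(w)=g_0\mathbf 1+\sum_{j=1}^{r_0}g_j\mathbf n_j,\qquad\mathbf n_j\in\{0,\dots,N_j-1\}^b,\quad\prod_jN_j\le V.
\]
Let $E\subset\C^b$ be the span of $\mathbf 1,\mathbf n_1,\dots,\mathbf n_{r_0}$. It depends only on these integer vectors and not on the $g_j$. The set $\{w'\in\PP(L):F(w')\in E\}$ contains $w$ and is cut out by at most $4s$ quadrics. By the injectivity of \eqref{eq:chart}, each of its components through $w$ has dimension at most $4|T_0|+r_0+1=o(s)$.

As $w$ varies, there are at most $C^s$ choices of $T_0$ and $F$. There are $R^{O(1)}$ choices of $r_0$ and the $N_j$, and then at most $V^m$ choices of the $\mathbf n_j$. So our points are covered by irreducible varieties of dimension $o(s)$ whose degrees sum to at most $C^sR^{O(1)}V^m$. By Lemma \ref{lem:bezout}, the probability that one of our points is a solution is at most
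\[
C^sR^{O(1)}V^m\,4^m\rho^{m-o(s)}\le(R^{3\gamma}\rho_*)^mR^{o(m)}\le R^{-(a/2-4\gamma)m}.
\]
Here we used $\rho\ge R^{-K}$ and $m\ge s$. Summing over the ranges finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
We may take $m$ to be the least integer allowed. Since $R\ge s$, for large $s$ we have
\begin{equation}\label{eq:m}
m\ge s,\qquad m\log R\ge s\log n,\qquad2m\le n^3.
\end{equation}
Also $(n/s)^s\le R^{m/(2+\eps)}$. Fix $0<\delta\le1/208$ and $\eps'>0$ with
\[
\frac{1+\delta}{2+\eps}\le\frac12-2\eps'.
\]

Suppose that $x,z$ are $s$-sparse, have the same data, and satisfy $X\ne0$. Let $S=\supp x\cup\supp z$ and $k=|S|$. Every row of $X$ indexed by $S$ is nonzero. This is clear if $x$ and $z$ are independent. If they are dependent, $X$ is a nonzero multiple of $vv^*$ for some $v$ with support $S$. Hence $N(w)\ge k$. We consider three ranges of $k$.

\medskip
\emph{Range 1: $k\le\delta s$.}
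For each $S$, apply Lemma \ref{lem:bezout} to the projective space of all $w$ supported on $S$. Its dimension is less than $4k\le m/2$, and \eqref{eq:LO} allows $\rho=(1+2k\tau)^{-1/2}$. Summed over all $S$ of size $k$, the probability is at most
\[
n^k(2m)^{4k}(1+2k\tau)^{-m/4}\le n^{13k}(1+2k\tau)^{-m/4}.
\]
By concavity and \eqref{eq:R},
\[
\log(1+2k\tau)\ge\frac k{\delta s}\log(1+2\delta s\tau)\ge\frac k{2\delta s}\log R.
\]
Together with \eqref{eq:m}, this gives $n^{13k}\le(1+2k\tau)^{26\delta m}\le(1+2k\tau)^{m/8}$. So this range contributes at most $s(1+2\tau_0)^{-m/8}$.

\medskip
\emph{Range 2: $\delta s<k\le(1+\delta)s$.}
Since $\binom nk\le e^s(n/s)^k$, there are at most $C^s(n/s)^{(1+\delta)s}$ pairs of supports. For each pair, fix a set $I\supset\supp x$ of size $s$, and let $J=\supp z$. By Proposition \ref{prop:key} with $a=1$, the contribution is at most
\[
C^s(n/s)^{(1+\delta)s}R^{-(1/2-\eps')m}\le C^sR^{-\eps'm}.
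\]

\emph{Range 3: $(1+\delta)s<k\le2s$.}
The set $\supp x\setminus\supp z$ has more than $\delta s$ elements, and $X$ has no zero entry on the corresponding principal block. So $N(w)\ge\delta^2s^2$. By Proposition \ref{prop:key} with $a=2$, the contribution is at most
\[
C^s(n/s)^{2s}R^{-(1-\eps')m}\le C^sR^{-\eps'm}.
\]
The three contributions sum to at most $e^{-cs}$ for large $s$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
The upper bound follows from Theorem \ref{thm:upper} with $\tau=h/4$, because $\log(s\sqrt{1+h/4})=(1+o(1))\log(s\sqrt h)$. The lower bound consists of the next two lemmas, which are stated under the hypotheses of the theorem. The last sentence of the theorem follows by applying the bounds with a smaller $\eps$.

\begin{lemma}
$\Pr(m^*\ge d)\ge1-O(s^{-1/2})$.
\end{lemma}
\begin{proof}
Let $s\ge2$ and $q=d-1=1+2\beta(s-1)$. Form the real $q\times q$ matrix $D$ whose $l$th row lists $(A_l)_{11}$ and the real coordinates of $2(A_l)_{1j}$ for $2\le j\le2s-1$. We first show that if $D$ is invertible, then $A_1,\dots,A_q$ do not determine the $s$-sparse signals.

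Suppose that they do. Put $M(x)=(x^*A_lx)_{l\le q}$, $I=\{1,\dots,s\}$ and $J=\{1,s+1,\dots,2s-1\}$. Then $M(x)\ne0$ for every nonzero $s$-sparse $x$. So $M/\|M\|$ defines smooth maps $\Phi_I,\Phi_J$ from the $\HH$-projective spaces of $\HH^I$ and $\HH^J$ to the sphere $\mathbb S^{q-1}$. Both domains are closed manifolds of dimension $(q-1)/2$.

If $\Phi_I[x]=\Phi_J[z]$, then $x$ has the same data as a positive multiple of $z$. Both are then supported on $I\cap J=\{1\}$. Hence $([e_1],[e_1])$ is the only point that $\Phi_I\times\Phi_J$ sends to the diagonal. The vector $M(e_1)$ and the derivatives of $M$ at $e_1$ in the real coordinates of $x_2,\dots,x_{2s-1}$ are, up to sign, the columns of $D$. So this intersection is transverse, and the mod $2$ intersection number with the diagonal is $1$.

By Sard's theorem neither map is onto, so the two maps are homotopic to different constant maps. The intersection number is a homotopy invariant \cite[Chapter 2]{GP}, so it is $0$. This is a contradiction.

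It remains to bound the probability that $D$ is singular. We use the classical argument of Koml\'os; see \cite[Chapter 14]{Bollobas}. Condition on all but one sign in each entry, so that $D$ is a fixed matrix plus a matrix of independent signs. A vector of signs lies in a given affine subspace of codimension $b$ with probability at most $2^{-b}$. A union bound shows that the following hold outside an event of probability $e^{-cq}$. Any $\lfloor q/10\rfloor$ rows are independent. Any $\lfloor q/10\rfloor$ columns are independent, even after one row is deleted.

Fix a row and condition on the others. If they have the second property, they have a common normal vector with more than $q/10$ nonzero entries. By Erd\H os's inequality, the fixed row therefore lies in the span of the others with probability $O(q^{-1/2})$. If $D$ is singular and has the first property, then more than $q/10$ rows lie in the span of the others. Markov's inequality completes the proof.
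\end{proof}

\begin{lemma}
Let $m=\lfloor(1-\eps)\Lambda\rfloor$. If $m\ge d$, then $\Pr(m^*>m)=1-o(1)$.
\end{lemma}
\begin{proof}
Put $b=\lfloor n/(2s)\rfloor$. From $m\ge2s$ we get $n/s\ge s^{1+\eps}$. Consequently,
\begin{equation}\label{eq:b}
b\ge s^{1+\eps}/4,\qquad m=o(s\log b),\qquad(2s\sqrt h)^m\le b^{(2-2\eps+o(1))s}.
\end{equation}

Fix $2s$ disjoint blocks of $b$ indices. A \emph{configuration} chooses one index from each block. Let $x$ be the indicator vector of the first $s$ choices, and $z$ that of the last $s$. Then $x^*A_lx-z^*A_lz$ is a sum of $u=2s^2h$ independent signs. As $u$ is even, this sum vanishes with probability $\pi_u\ge1/(2s\sqrt h)$. Let $Z$ count the configurations for which it vanishes for all $l\le m$. Then $\E Z=b^{2s}\pi_u^m$.

Suppose that two configurations agree in $j_1$ of the first $s$ blocks and in $j_2$ of the others, and put $j=j_1+j_2$. Their sums share $(j_1^2+j_2^2)h\le jsh$ signs. So both sums vanish with probability at most $\pi_u\pi_v$, where $v\ge u(1-j/(2s))$ is the number of unshared signs in the second sum. The quantity $v\pi_v^2$ increases along even $v$, and $\pi_v=\pi_{v+1}$ for odd $v$. Therefore
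\[
\pi_v/\pi_u\le\theta_j:=\min\{(1-j/(2s))^{-1/2},\ 2s\sqrt h\},
\]
and
\[
\frac{\E Z^2}{(\E Z)^2}\le\sum_{j=0}^{2s}\binom{2s}jb^{-j}\theta_j^m.
\]

The term $j=0$ equals $1$. For $1\le j\le(2-\eps)s$ we have $\theta_j\le e^{j/(2\eps s)}$. By \eqref{eq:b}, the $j$th term is then at most $(2s\,b^{-1+o(1)})^j$, and these terms sum to $o(1)$. The remaining terms sum to at most
\[
4^sb^{-(2-\eps)s}b^{(2-2\eps+o(1))s}=o(1).
\]
Hence $\Pr(Z>0)\ge(\E Z)^2/\E Z^2=1-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}
Take $s=n$, and let $\tau$ be a spread of $\xi$. Then \eqref{eq:m} holds. So Range 1 in the proof of Theorem \ref{thm:upper} handles all pairs with $k\le\delta n$. The other pairs have $N(w)\ge\delta n$.

Suppose that some $X_{ii}$ is nonzero. After exchanging $x$ and $z$ if necessary, $X_{ii}>0$. Put
\[
x'=(\bar x_ix-\bar z_iz)/\sqrt{X_{ii}},\qquad z'=(x_iz-z_ix)/\sqrt{X_{ii}}.
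\]
Then $x'x'^*-z'z'^*=X$ and $z'_i=0$. So there is an admissible solution with the same $X$ in $L_{[n],[n]\setminus\{i\}}$. This space has dimension $2n-1$ if $\beta=1$ and $4n-4$ if $\beta=2$. By Proposition \ref{prop:key} with $a=1$, the probability of this case is at most $nR^{-m/4}$.

Otherwise $w$ satisfies the $n$ equations $X_{ii}=0$. They involve disjoint sets of variables. So they define a projective set of pure dimension $(2\beta-1)n-1\le m-(n-3)$ and of degree at most $2^n$. By Lemma \ref{lem:bezout} and \eqref{eq:LO}, the probability of this case is at most $2^n4^m(2\delta n\tau)^{-(n-3)/2}$.\qed

\subsection{Proof of Corollary \ref{cor:res}}
Let $k$ be the size of the support of a common zero $x$, and fix a small $\delta>0$. Apply Proposition \ref{prop:key} with $\beta=1$, $s=m=n$, $I=[n]$, $J=\emptyset$ and $a=2$. It shows that zeros with $k\ge\delta n$ occur with probability at most $n^{-n/2}$.

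For $3\le k\le\delta n$, Erd\H os's inequality gives $\Pr(x^\top G_lx=0)\le\pi_9<1/4$. By Lemma \ref{lem:bezout}, such zeros occur with probability at most
\[
\sum_{k\le\delta n}\binom nk^28^k4^{-n}\le3^{-n}
\]
if $\delta$ is small and $n$ is large. The case $k=1$ is impossible.

For $k=2$, scale $x$ to $e_i+ue_j$ with $i<j$. Each equation reads $\xi_1+(\xi_2+\xi_3)u+\xi_4u^2=0$, with four independent signs. It holds with probability $3/8$ for $u=\pm1$, with probability $1/4$ for $u=\pm\sqrt{-1}$, and with probability $1/8$ for $u=\pm1\pm\sqrt2$. It never holds for other $u$. So the values $u\ne\pm1$ contribute $O(n^24^{-n})$.

Each of the $n(n-1)$ vectors $e_i\pm e_j$ is a common zero with probability $(3/8)^n$. One form vanishes at two given such vectors with probability $1/4$ if they have the same support, and at most $3/16$ otherwise. By the Bonferroni inequalities, the total probability is $n(n-1)(3/8)^n+O(3^{-n})$.\qed

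\end{document}
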